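# Exponential smoothing refitted in real time, with application to volatility estimation

Claude

*Autonomous unpublished manuscript*

The parameter of an exponential smoother is often refitted by least squares whenever a new observation arrives, and the refitted filter then issues the next forecast. In-sample oracle inequalities do not cover this rule, and for a general class of filters it can be far worse than the ideal filter. We prove oracle inequalities for it in the case of exponential smoothing. For any predictable drift and conditionally sub-Gaussian noise, its filtering error is, with high probability, at most an absolute constant times that of the ideal fixed parameter, plus a squared logarithmic term. If the drift is deterministic and bounded, and the noise is independent and sub-Gaussian with variance bounded below, the constant is one in expectation, with a polylogarithmic remainder on the square root scale. Neither result needs stationarity, smoothness or a unique minimizer. A drift that reacts to past observations can force a factor $3/2$. The results are applied to the estimation of bounded volatility.

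## 1. Introduction

Cheng, Fan and Spokoiny [7] choose a filter by minimizing its accumulated prediction error. They show that the chosen filter is nearly as accurate as the ideal one over the period used for choosing it. A forecaster faces a different situation. The parameter chosen at time $t$ is used at time $t+1$, and is then chosen again. Such a rule appears in §4.2 of [7] for the order of an ARCH model, but is not analyzed there. We ask whether the real-time rule inherits the oracle property when nothing is known about the form of the drift.

For arbitrary filters it does not, as Example 1 shows. For exponential smoothing, the main nonparametric filter of [7], there is no obvious reason that it should. The criterion is not convex, and its minimizer may jump between distant values indefinitely. Nevertheless, under the noise conditions stated in Section 3, the rule loses at most a constant factor and a squared logarithmic term for every predictable drift (Theorem 1). For a bounded deterministic drift in independent noise the factor is one (Theorem 2). Feedback from the observations to the drift can destroy the second conclusion (Theorem 3).

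The closest statistical work is that of Gijbels, Pope and Wand [10], who treat smooth trends, and of Giraitis, Kapetanios and Price [11], who study the least squares choice for several specified classes of trends. Cantor and Findley [4] prove convergence of recursive estimates in possibly misspecified MA(1) models. The bound in [2] concerns a fixed parameter and a Lipschitz trend. The inequalities for ordered smoothers in [15] are in-sample results.

In online learning the rule is called "follow the leader". Guarantees for arbitrary sequences are usually obtained by changing the procedure, through aggregation [5, 19], a convex reparametrization [1], or injected noise [8, 14, 18]. Some of these procedures have smaller remainders than ours for bounded data. The unmodified rule is analyzed in [3] for correctly specified regression with smoothed covariates. Here the procedure is unmodified and the filters may be arbitrarily misspecified. To our knowledge, no oracle inequality was available in this setting.

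Section 2 formulates the problem and derives an identity on which the analysis rests. Section 3 contains the three theorems and their proofs. Volatility is considered in Section 4.

## 2. Problems of real-time filtering

Let $T\ge3$ and
$$Y_t=f_t+\xi_t,\qquad t=1,\dots,T, \tag{1}$$
where $f_t$ is predictable and $\xi_t$ is a martingale difference with respect to a filtration $(\mathcal F_t)$. For $\alpha\in[0,1]$, the exponential smoother is
$$\widehat f_{1,\alpha}=0,\qquad \widehat f_{t+1,\alpha}=(1-\alpha)\widehat f_{t,\alpha}+\alpha Y_t . \tag{2}$$
Any other fixed starting value can be subtracted from the series. Put
$$e_{t,\alpha}=Y_t-\widehat f_{t,\alpha},\qquad \rho_t(\alpha)=\sum_{s\le t}e_{s,\alpha}^2,\qquad F_t=\min_{\alpha\in[0,1]}\rho_t(\alpha).$$
The real-time filter is $\widetilde f_1=0$ and
$$\widetilde f_{t+1}=\widehat f_{t+1,\widehat\alpha_t},\qquad \widehat\alpha_t\in\operatorname*{argmin}_{\alpha\in[0,1]}\rho_t(\alpha). \tag{3}$$
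Ties may be broken by any measurable rule based on $Y_1,\dots,Y_t$. We compare the filtering errors
$$\widetilde R=\sum_{t\le T}(f_t-\widetilde f_t)^2,\qquad R(\alpha)=\sum_{t\le T}(f_t-\widehat f_{t,\alpha})^2,\qquad R^*=\min_{\alpha\in[0,1]}R(\alpha).$$

**Example 1** (*A general class of filters*) Let $f_t\equiv0$ and take $m$ filters. At each time, let the currently selected filter predict 1 and the others predict 0. All these filters are predictable. The real-time error is $T$, while the best filter has error at most $T/m$. This is the standard argument against deterministic selection [5].

**Example 2** (*A criterion with two minima*) Let $p=(1,1,0,-1,-1,0,\dots)$ have period six. It is a sinusoid of frequency $\pi/3$. For $Y=p$,
$$\rho_t(\alpha)/t\to\tfrac23(1-\alpha+\alpha^2)^{-1}.$$
The limit is minimized at both $\alpha=0$ and $\alpha=1$.

Write $\|x\|_I$ and $\langle x,y\rangle_I$ for the Euclidean norm and inner product over a time interval $I$. The subscript $t$ stands for $I=[1,t]$. Let $B$ be the backshift, with $(Bx)_1=0$, and define the commuting operators
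$$A_\alpha=B\{\mathrm{Id}-(1-\alpha)B\}^{-1},\qquad H_\alpha=\mathrm{Id}-\alpha A_\alpha .$$
Then $\widehat f_\alpha=\alpha A_\alpha Y$ and $e_\alpha=H_\alpha Y$. On $[1,t]$, in both the $\ell^2$ and the $\ell^\infty$ operator norm, $\|A_\alpha\|\le\min(t,1/\alpha)$ and $\|H_\alpha\|\le2$. Direct calculation gives
$$H_\alpha=\{\mathrm{Id}+(\beta-\alpha)A_\alpha\}H_\beta,\qquad A_\alpha=\{\mathrm{Id}+(\beta-\alpha)A_\alpha\}A_\beta, \tag{4}$$
$$\widehat f_\beta-\widehat f_\alpha=(\beta-\alpha)A_\alpha e_\beta=(\beta-\alpha)A_\beta e_\alpha. \tag{5}$$

Put $\mathcal Mx=\sup_\alpha\alpha A_\alpha|x|$ and $\mathcal Nx=|x|+\mathcal Mx$, coordinatewise. Geometric weights are mixtures of moving average weights. The Hardy–Littlewood inequality [12] therefore gives $\|\mathcal Mx\|_t\le2\|x\|_t$ and $\|\mathcal Nx\|_t\le3\|x\|_t$. By (4),
$$|H_\alpha x|\le\mathcal N(H_\beta x),\qquad |A_\alpha x|\le\mathcal N(A_\beta x)\qquad\text{whenever }\beta\le2\alpha. \tag{6}$$

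**Lemma 1** *Let $0\le\alpha<\beta\le1$ and $x=A_\beta e_\alpha$. For every series $Y$,*
$$(1-\alpha)\rho_t(\alpha)-(1-\beta)\rho_t(\beta)=(\beta-\alpha)\{x_{t+1}^2+(\alpha+\beta-\alpha\beta)\|x\|_t^2\}. \tag{7}$$
*If $\rho_t(\alpha)\le\rho_t(\beta)$, then*
$$x_{t+1}^2+\beta\|x\|_t^2\le\rho_t(\alpha). \tag{8}$$

**Proof.** Put $\theta=1-\alpha$, $\phi=1-\beta$ and $d=(\beta-\alpha)x$. By (2) and (5), $d_s=e_{s,\alpha}-e_{s,\beta}$ and $d_{s+1}=\theta e_{s,\alpha}-\phi e_{s,\beta}$. Hence
$$d_{s+1}^2-\theta\phi\,d_s^2=(\theta-\phi)(\theta e_{s,\alpha}^2-\phi e_{s,\beta}^2).$$
Summing over $s\le t$ gives (7), since $d_1=0$. If $\rho_t(\alpha)\le\rho_t(\beta)$, the left side of (7) is at most $(\beta-\alpha)\rho_t(\alpha)$. ∎

The case $\alpha=0$ of (7) is an energy identity of the kind used for the LMS algorithm [13]. Inequality (8) says that a smoother can be selected only if it has stayed close to every smoother with shorter memory.

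## 3. Choice of the filtering parameter in real time

The letters $C$ and $c$ denote positive constants that may change from line to line. In the proofs we take $v=1$.

### 3.1. Predictable drift

Assume that
$$\boldsymbol E[e^{u\xi_t}\mid\mathcal F_{t-1}]\le e^{u^2v^2/2}\qquad\text{for all real }u. \tag{9}$$

**Lemma 2** *Assume (9) with $v=1$, and put $\ell=\log(T/\delta)$ for $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold for all $\alpha,\beta\in[0,1]$ and all intervals $I\subset[1,T]$:*

(i) *$\xi_t^2\le C\ell$ for $t\le T$, and $(A_\alpha\xi)_t^2\le C\ell\min(t,1/\alpha)$ for $t\le T+1$;*

(ii) $|\langle\widehat f_\alpha-\widehat f_\beta,\xi\rangle_I|\le\frac18\|\widehat f_\alpha-\widehat f_\beta\|_I^2+C\ell+R(\beta)/T$;

(iii) *$\frac14\|\xi\|_I^2-C\ell/\alpha\le\alpha\|A_\alpha\xi\|_I^2\le2\|\xi\|_I^2+C\ell/\alpha$ if $\alpha>0$.*

**Proof.** For predictable $h$ and fixed $u,z>0$, the exponential supermartingale gives
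$$|\langle h,\xi\rangle_I|\le u\|h\|_I^2/2+z/u$$
outside an event of probability $2e^{-z}$. Take $z=C\ell$, and use a union bound over intervals and over parameters that are multiples of $T^{-6}$. Deterministic weights $h$ give (i). The choice $h=\widehat f_\alpha-\widehat f_\beta$, $u=1/8$ gives (ii) with $1/16$ in place of $1/8$. The choice $h=A_\alpha\xi$, $u=\alpha/4$ gives, with a factor two to spare,
$$2|\langle A_\alpha\xi,\xi\rangle_I|\le\tfrac\alpha2\|A_\alpha\xi\|_I^2+C\ell/\alpha .$$

Now round arbitrary parameters upwards to the grid. By (4) and (5), this changes $A_\alpha\xi$ by at most $CT^{-4}\|\xi\|_T$ in norm. It changes $\widehat f_\alpha-\widehat f_\beta$ by at most $3T^{-4}\|e_\beta\|_T$. Since $\|e_\beta\|_T^2\le2R(\beta)+CT\ell$, the stated remainders absorb these changes.

Finally, for $x=A_\alpha\xi$ and $I=[s,t]$, squaring the recursion for $x$ gives
$$x_{t+1}^2-x_s^2+\alpha(2-\alpha)\|x\|_I^2=\|\xi\|_I^2+2(1-\alpha)\langle x,\xi\rangle_I .$$
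Together with the preceding bounds, this yields (iii). ∎

**Theorem 1** *Let the drift be any predictable process and assume (9). There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\widetilde R\le C\{R^*+v^2\log T\,\log(T/\delta)\}.$$

**Proof.** Work on the event of Lemma 2. Let $\beta$ minimize $R$, and put
$$r=f-\widehat f_\beta,\qquad d_\alpha=\widehat f_\beta-\widehat f_\alpha,\qquad \mathcal R=R^*+\ell\log T.$$
Then $\|r\|_T^2=R^*$ and $e_\alpha=r+d_\alpha+\xi$. It suffices to prove $\sum_{t<T}d_{t+1,\widehat\alpha_t}^2\le C\mathcal R$.

*Step 1: a path with few switches.* Let $0=t_0<\dots<t_N\le T$ be any times, and put $I_i=(t_{i-1},t_i]$ and $\gamma_i=\widehat\alpha_{t_i}$. As in the "be the leader" argument [14],
$$\|e_{\gamma_i}\|_{I_i}^2\le F_{t_i}-F_{t_{i-1}}.$$
The sum over $i$ is at most $\rho_{t_N}(\beta)$, so
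$$\sum_i\{\|d_{\gamma_i}\|_{I_i}^2+2\langle d_{\gamma_i},r+\xi\rangle_{I_i}\}\le0 .$$
The Cauchy–Schwarz inequality and Lemma 2(ii) give
$$\sum_i\|d_{\gamma_i}\|_{I_i}^2\le C(R^*+N\ell). \tag{10}$$

*Step 2: times with $\widehat\alpha_t<\beta/2$.* Let $\tau<T$ be the last such time, and put $\gamma=\widehat\alpha_\tau$. By (10) with $N=1$, $\|d_\gamma\|_\tau^2\le C\mathcal R$. By (5), $d_\gamma=(\beta-\gamma)A_\beta(r+d_\gamma+\xi)$. Hence
$$\tfrac\beta2\|A_\beta\xi\|_\tau\le2\|d_\gamma\|_\tau+\|r\|_\tau .$$
Lemma 2(iii) gives $\beta\|\xi\|_\tau^2\le C\mathcal R$, and so $\beta F_\tau\le\beta\rho_\tau(\beta)\le C\mathcal R$.

For $j\ge0$ put $\beta_j=2^{-j}\beta$ and $U_j=\sup_{\beta_j/2\le\alpha\le\beta_j}|\widehat f_\alpha-\widehat f_{\beta_j}|$. At the times under consideration, telescoping gives
$$|d_{t+1,\widehat\alpha_t}|\le\sum_{j\ge0}\mathbf 1\{\widehat\alpha_t<\beta_j\}\,U_{t+1,j}.$$
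Let $s\le\tau$ be the last time with $\widehat\alpha_s<\beta_j$, if there is one, and put $x=A_{\beta_j}e_{\widehat\alpha_s}$. By (8), $\beta_j\|x\|_{s+1}^2\le F_\tau$. By (5) and (6), $U_j\le\beta_j\mathcal Nx$. Thus $\|U_j\|_{s+1}^2\le9\beta_jF_\tau$. By Minkowski's inequality, these times contribute at most
$$\Big(\sum_{j\ge0}3\sqrt{\beta_jF_\tau}\Big)^2\le C\beta F_\tau\le C\mathcal R .$$

*Step 3: times with $\widehat\alpha_t\ge\beta/2$.* Put $w_\alpha=(\beta-\alpha)A_\alpha\xi$. For $\alpha\ge\beta/2$ we have $|\beta-\alpha|\le\alpha$, so (5) gives
$$|d_\alpha-w_\alpha|\le\mathcal Mr,\qquad \|\mathcal Mr\|_T^2\le4R^*. \tag{11}$$
It remains to bound the sum of $w_{t+1,\widehat\alpha_t}^2$. By Lemma 2(i), times with $|\widehat\alpha_t-\beta|\le1/T$ contribute at most $C\ell$. For $0\le k\le\log_2T$, define
$$\Lambda_k=\{\alpha\in[\beta/2,1]:2^{-k-1}<|\alpha-\beta|\le2^{-k}\},\qquad c_k=\tfrac12\max(\beta,2^{-k}),\qquad \kappa_k=4^{-k}/c_k .$$
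Then $c_k\le\alpha\le4c_k$ on $\Lambda_k$, and $\kappa_{k+1}\le\kappa_k/2$.

Consider only the sets visited before time $T$, and let $\tau_k<T$ be the last visit to $\Lambda_k$. On $\Lambda_k$, (6) gives $|w_\alpha|\le2^{-k}\mathcal N(A_{c_k}\xi)$. By Lemma 2(i) and (iii), the visits to $\Lambda_k$ contribute at most $C(\kappa_k\|\xi\|_{\tau_k}^2+\ell)$.

Let $k_1<\dots<k_N$ be the indices $k$ such that $\tau_k>\tau_j$ for every visited $j<k$. Use the notation of Step 1 with $t_i=\tau_{k_i}$, so that $N\le C\log T$ and $\gamma_i\in\Lambda_{k_i}$. If $s\in I_i$ and $\tau_k\ge s$, then $k\ge k_i$. Hence
$$\sum_k\kappa_k\|\xi\|_{\tau_k}^2\le2\sum_i\kappa_{k_i}\|\xi\|_{I_i}^2\le C\sum_i\big(\|w_{\gamma_i}\|_{I_i}^2+\ell\big).$$
The last step uses the lower bound in Lemma 2(iii) and $(\beta-\gamma_i)^2/\gamma_i\ge\kappa_{k_i}/16$. By (10) and (11), the right side is at most $C\mathcal R$. ∎

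No bound on the drift is needed. In contrast with Example 1, the factor does not grow with the number of time scales among which the rule may switch.

### 3.2. Deterministic drift

When the drift cannot react to the noise, the noise prevents two distant parameters from remaining nearly tied. The next lemma quantifies how strongly it separates them.

Regard the operators as $t\times t$ matrices and put $Q_\alpha=H_\alpha^\top H_\alpha$, so that $\rho_t(\alpha)=Y^\top Q_\alpha Y$. For $\alpha<\beta$, put
$$\Delta=Q_\alpha-Q_\beta,\qquad \kappa(\alpha,\beta)=(\beta-\alpha)^2/\beta .$$

**Lemma 3** *Let $t\ge3$, $n\ge2$, $0\le\alpha<\beta\le1$ and $\beta t\ge1$. Let $J$ be a residue class modulo $n$ in $[1,t]$, and let $J'\subset J\cap(t/2,t]$. The submatrix $M$ of $\Delta$ with rows in $J'$ and columns outside $J$ satisfies*
$$\|M\|_F^2\ge c\,|J'|\,\kappa(\alpha,\beta),\qquad \|M\|_{\rm op}^2\le C\kappa(\alpha,\beta)\{1+1/(n\beta)\}.$$

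**Proof.** For $i<j$, put $h=j-i$ and $m=2(t-j)+1$. Summing a geometric series gives $(Q_a)_{ij}=-q(a)$, where
$$q(a)=(1-a)^{h-1}u(a),\qquad u(a)=\frac{a\{1+(1-a)^m\}}{2-a}.$$
We have $0\le u(a)\le2a$ and $1/4\le u'(a)\le4$. Indeed, $u(a)=a$ if $m=1$, and otherwise $am(1-a)^{m-1}\le1/2$.

It follows that $q'\ge1/8$ on $[0,\beta]$ whenever $1\le h\le1+1/(32\beta)$. At least half of these lags are not multiples of $n$, and all are at most $t/2$. Each row of $M$ therefore has at least $1/(64\beta)$ entries of size at least $(\beta-\alpha)/8$. This proves the first bound.

It also follows that $q(a)\le Cae^{-ah}$ and $|q'(a)|\le Ce^{-ah/2}$. Using the former if $\alpha<\beta/2$ and the latter otherwise, we obtain
$$|\Delta_{ij}|\le C\,\frac{\beta-\alpha}{\beta}\big(\alpha e^{-\alpha h/4}+\beta e^{-\beta h/4}\big).$$
The absolute row sums of $M$ are at most $C(\beta-\alpha)/\beta$. Its absolute column sums are at most $C(\beta+1/n)(\beta-\alpha)/\beta$. The product of the two bounds dominates $\|M\|_{\rm op}^2$. ∎

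**Theorem 2** *Let $f$ be deterministic with $|f_t|\le Lv$. Let the $\xi_t$ be independent, satisfy (9), and have variances at least $\eta^2v^2>0$. Then*
$$\sqrt{\boldsymbol E\widetilde R}\le\sqrt{\boldsymbol ER^*}+Cv\,(L^2+\log T)^2(\log T)^{5/2},$$
*where $C$ depends only on $\eta$.*

**Proof.** Put $\ell=\log T$ and $K=L^2+\ell$. Since $\boldsymbol E\max_tY_t^2\le CK$, we always have $\boldsymbol E\widetilde R\le CTK$. We may thus assume $L^2\le T$. Define
$$\bar R_t(\alpha)=\boldsymbol E\|f-\widehat f_\alpha\|_t^2,\qquad \bar R=\min_\alpha\bar R_T(\alpha),\qquad \Omega=\sqrt{\ell\bar R}+K .$$

*Step 1: concentration.* We use the sub-Gaussian tail bound and the Hanson–Wright inequality [17] in the following form. For a fixed vector $b$, a fixed matrix $M$ and $z\ge1$, outside an event of probability $4e^{-z}$,
$$|\langle b,\xi\rangle+\xi^\top M\xi-\boldsymbol E\xi^\top M\xi|\le C\{\sqrt z(\|b\|+\|M\|_F)+z\|M\|_{\rm op}\}. \tag{12}$$
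Expanding the square and applying (12) shows that, with the same probability,
$$\|b+M\xi\|^2\ge\tfrac12\eta^2\|M\|_F^2\qquad\text{if }\|M\|_F^2\ge Cz\|M\|_{\rm op}^2 . \tag{13}$$

Both $A_\alpha$ and its first two derivatives in $\alpha$ have norms bounded by a fixed power of $T$. Thus $Q_\alpha$ and $\Delta/(\beta-\alpha)$ have Lipschitz constants of polynomial size. As in Lemma 2, a grid of polynomial mesh and the choice $z=C\ell$ make the applications of (12) and (13) below uniform in the parameters.

For $1\le n\le t\le T$, define
$$N_{t,n}(\alpha)=2\langle Q_\alpha f,\xi\rangle_t+\xi^\top M\xi-\boldsymbol E\xi^\top M\xi,$$
where $M_{ij}=(Q_\alpha-\mathrm{Id})_{ij}\,(2-\mathbf 1\{i\equiv j\bmod n\})$. In particular,
$$\rho_t(\alpha)=\|\xi\|_t^2+\bar R_t(\alpha)+N_{t,1}(\alpha).$$
We have $\|M\|_{\rm op}\le9$, $\|M\|_F\le6\|\alpha A_\alpha\|_F$ and $\|Q_\alpha f\|_t\le2\|H_\alpha f\|_t$. Also,
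$$\bar R_t(\alpha)\ge\|H_\alpha f\|_t^2+\eta^2\|\alpha A_\alpha\|_F^2 .$$
Hence there is an event $\mathcal E$, of probability at least $1-T^{-10}$, on which Lemma 2(i) holds and, for all $t,n,\alpha$,
$$|N_{t,n}(\alpha)|\le C\big(\sqrt{\ell\bar R_t(\alpha)}+\ell\big),\qquad |R(\alpha)-\bar R_T(\alpha)|\le C\big(\sqrt{\ell\bar R_T(\alpha)}+\ell\big). \tag{14}$$
Comparing $\widehat\alpha_t$ with a minimizer of $\bar R_T$ gives, on $\mathcal E$,
$$\bar R_t(\widehat\alpha_t)\le2\bar R+C\ell . \tag{15}$$

The variables $N_{t,n}(\alpha)$ and $e_{t,\alpha}^2$ are bounded by $C(T^2+\|\xi\|_T^2)$. An event of probability $O(T^{-10})$ therefore adds only $O(T^{-3})$ to their expectations, and we omit such terms below. Since $\bar R_t\le\bar R_{t+1}$, we obtain
$$\boldsymbol E|N_{t,n}(\widehat\alpha_t)|+\boldsymbol E|N_{t,n}(\widehat\alpha_{t+1})|\le C\Omega . \tag{16}$$

*Step 2: the cost of a switch.* Put
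$$g_t=\rho_{t+1}(\widehat\alpha_t)-F_{t+1}\ge0,\qquad G_t=\rho_t(\widehat\alpha_{t+1})-F_t\ge0 .$$
Telescoping gives $\sum_{t\le T}(Y_t-\widetilde f_t)^2=F_T+\sum_{t<T}g_t$. As $\widetilde f$ is predictable,
$$\boldsymbol E\widetilde R\le\bar R+\sum_{t<T}\boldsymbol Eg_t,\qquad g_t=e_{t+1,\widehat\alpha_t}^2-e_{t+1,\widehat\alpha_{t+1}}^2-G_t . \tag{17}$$

Let $\alpha<\beta$ be the values $\widehat\alpha_t,\widehat\alpha_{t+1}$ in increasing order. If they coincide, then $g_t=0$. By (5), $\partial_a\widehat f_a=A_aH_aY$. For $a>\alpha$, (6) and (8) give, on $\mathcal E$,
$$a\|A_aH_aY\|_{t+1}^2\le9F_{t+1}\le9\|Y\|_{t+1}^2\le CtK .$$
Lemma 2(i) gives $a(A_aH_a\xi)_s^2\le C\ell$ for all $s$. The deterministic sequence $b_a=A_aH_af$ thus satisfies
$$a\|b_a\|_{t+1}^2\le C_0tK . \tag{18}$$
Let $W_t$ be the supremum of $a\,b_{t+1,a}^2$ over all $a\in(0,1]$ satisfying (18), or zero if there are none. This number is deterministic. On $\mathcal E$ we have $|\partial_a\widehat f_{t+1,a}|\le C\sqrt{(W_t+\ell)/a}$ for $a>\alpha$, and all prediction errors are at most $C\sqrt K$ in size. Integrating over $[\alpha,\beta]$ gives
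$$g_t\le C\sqrt{K(W_t+\ell)\,\kappa(\alpha,\beta)}-G_t . \tag{19}$$

We next show that $\sum_{t\le s}W_t\le CsK\ell$ for $s<T$. Values $a\le T^{-2}$ contribute at most $4L^2$ at each time. Cover the other values by $O(\ell)$ dyadic intervals. In each interval, take the last $t\le s$ at which some point $a'$ satisfies (18). By (6), $|b_a|\le\mathcal N\mathcal Nb_{a'}$ throughout the interval, so the interval contributes at most $CsK$. Summing over dyadic blocks of time now gives
$$\sum_{t<T}(W_t+\ell)/t\le CK\ell^2 . \tag{20}$$

*Step 3: switches with $\beta\ge C_1\ell/t$.* Here $C_1$ is a sufficiently large constant. We compare the effect of a new observation with that of resampling old ones. Resampling comparisons go back to [9], and [6] uses perturbations to study the stability of optimizers.

Fix $t$ and an integer $2\le n\le t/(C_1\ell)$. Independently of the data, take a uniformly chosen residue class $J$ modulo $n$, two independent copies $\xi',\xi''$ of the noise, and independent fair signs $\omega_j$. For $j\in J$, put
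$$\bar Z_j=f_j+(\xi_j'+\xi_j'')/2,\qquad \zeta_j=(\xi_j'-\xi_j'')/2 .$$
For $j\notin J$, put $\bar Z_j=Y_j$ and $\zeta_j=0$. Then $Z_j=\bar Z_j+\omega_j\zeta_j$ is the series with the coordinates in $J$ resampled, and $Z$ has the law of $(Y_1,\dots,Y_t)$.

Two indices meet $J$ with probability $(2-\mathbf 1\{i\equiv j\bmod n\})/n$. Therefore
$$\boldsymbol E[Z^\top Q_aZ\mid Y]=\rho_t(a)-n^{-1}\{N_{t,n}(a)+\|\xi\|_t^2-\boldsymbol E\|\xi\|_t^2\}. \tag{21}$$
Put $P=Z^\top(Q_{\widehat\alpha_t}-Q_{\widehat\alpha_{t+1}})Z$. We have
$$P_+\le Z^\top Q_{\widehat\alpha_t}Z-\min_aZ^\top Q_aZ,$$
and the minimum has expectation $\boldsymbol EF_t=\boldsymbol E\rho_t(\widehat\alpha_t)$. By (16) and (21),
$$\boldsymbol EP_+\le C\Omega/n,\qquad \boldsymbol E\big|\boldsymbol E[P\mid Y]+G_t\big|\le C\Omega/n .$$

The part of $P$ that is odd under $\omega\mapsto-\omega$ is $\pm2\sum_{j\in J}\omega_j\zeta_j(\Delta\bar Z)_j$. Let $\Gamma$ be the conditional expectation of its absolute value given $Y$. The inequality $(x+y)_++(x-y)_+\ge(x+|y|)_+$ and Jensen's inequality give
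$$2\boldsymbol E[P_+\mid Y]\ge(\boldsymbol E[P\mid Y]+\Gamma)_+ .$$
Consequently,
$$\boldsymbol E(\Gamma-G_t)_+\le C\Omega/n . \tag{22}$$

To bound $\Gamma$ from below, let $J'=\{j\in J:j>t/2,\ |\zeta_j|\ge\eta/2\}$. By the Paley–Zygmund inequality, each $j\in J$ with $j>t/2$ belongs to $J'$ with probability at least $c$, independently of the others. Since $t/n\ge C_1\ell$, Chernoff's bound gives $|J'|\ge ct/n$ outside an event of probability $T^{-12}$.

Condition on $J,\xi',\xi''$, and consider a deterministic pair $\alpha<\beta$ with $\beta\ge C_1\ell/t$. The restriction of $\Delta\bar Z$ to $J'$ is a fixed vector plus $M\xi_{J^c}$, with $M$ as in Lemma 3. That lemma gives
$$\|M\|_F^2/\|M\|_{\rm op}^2\ge c\min(t/n,t\beta)\ge cC_1\ell .$$
Apply (13) to $\Delta/(\beta-\alpha)$ on a grid, rounding $\alpha$ down and $\beta$ up. With probability at least $1-T^{-11}$, simultaneously for all such pairs,
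$$\sum_{j\in J}\zeta_j^2(\Delta\bar Z)_j^2\ge c\,(t/n)\,\kappa(\alpha,\beta).$$
By Markov's inequality, this event has conditional probability at least $1/2$ given $Y$, except with probability $2T^{-11}$. Outside the exceptional set, Khintchine's inequality gives, for the selected pair,
$$\Gamma\ge c\sqrt{t\,\kappa(\alpha,\beta)/n}\qquad\text{if }\beta\ge C_1\ell/t . \tag{23}$$

Now take $n=\lfloor t/\{C_2K(W_t+\ell)\}\rfloor$, with $C_2\ge C_1$ large. If $n\ge2$, then (19) and (23) give $g_t\le\Gamma-G_t$, so (22) applies. If $n\le1$, use $\boldsymbol Eg_t\le CK\le C\Omega$. In both cases,
$$\boldsymbol E\,g_t\mathbf 1\{\beta\ge C_1\ell/t\}\le C\Omega K(W_t+\ell)/t .$$
By (20), these switches contribute at most $C\Omega K^2\ell^2$ to (17).

*Step 4: switches with $\beta<C_1\ell/t$.* The times $t<4C_1\ell$ contribute at most $C\ell K$. Cover the others by $O(\ell)$ blocks $m\le t<2m$ with $m\ge2C_1\ell$. For one block, put $b=C_1\ell/m\le1/2$.

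Define $\check\alpha_t,\check F_t,\check g_t$ by minimizing over $[0,b]$ instead of $[0,1]$, taking $\check\alpha_t=\widehat\alpha_t$ when $\widehat\alpha_t\le b$. Let $s\le\min(2m,T)$ be the largest integer for which $\min_{a\le b}\bar R_s(a)$ is at most the right side of (15). This integer is deterministic. On $\mathcal E$, every switch under consideration in the block has $t<s$ and $g_t=\check g_t$. Since all $\check g_t$ are nonnegative, the block contributes at most
$$\sum_{t<s}\boldsymbol E\check g_t=\boldsymbol E\Big[\sum_{t\le s}(e_{t,b}+u_t)^2-\check F_s\Big],\qquad u_t=\widehat f_{t,b}-\widehat f_{t,\check\alpha_{t-1}},\quad u_1=0 .$$
By (7), $\check F_s\ge(1-b)\rho_s(b)$. By (8), $u_t^2\le b^2\|Y\|_s^2$, so $\boldsymbol E\|u\|_s^2\le C\ell^2K$. By (6),
$$\bar R_s(b)\le9\min_{a\le b}\|H_af\|_s^2+bs\le C(\bar R+\ell).$$
As $u$ is predictable, the contribution of the block is at most
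$$\boldsymbol E\|u\|_s^2+2\{\bar R_s(b)\,\boldsymbol E\|u\|_s^2\}^{1/2}+b\,\boldsymbol E\rho_s(b)\le C\ell K\Omega .$$

Combining Steps 3 and 4 with (17) gives
$$\boldsymbol E\widetilde R\le\bar R+CK^2\ell^2\Omega\le\big(\sqrt{\bar R}+CK^2\ell^{5/2}\big)^2 .$$
Finally, (14) gives $\sqrt{\bar R}\le\sqrt{R^*}+C\sqrt\ell$ on $\mathcal E$. Since $\bar R\le T^2$, this implies $\sqrt{\bar R}\le\sqrt{\boldsymbol ER^*}+C\sqrt\ell$, which completes the proof. ∎

Theorem 2 has the form of Theorem 1 in [7], but it concerns the forecasts that are actually issued. For fixed $L$, $v$ and $\eta$, it gives
$$\limsup_{T\to\infty}\boldsymbol E\widetilde R/\boldsymbol ER^*\le1\qquad\text{whenever }\boldsymbol ER^*/(\log T)^9\to\infty .$$
The drift may have any number of breaks, and the noise need not have a density.

### 3.3. The effect of feedback

A predictable drift can steer the criterion back to a tie whenever the noise moves it away. We use this to sustain the tie in Example 2.

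**Theorem 3** *Let the $\xi_t$ be independent standard normal variables. For all large $T$ there is a drift, with $f_t$ a function of $Y_1,\dots,Y_{t-1}$ and $|f_t|\le2\log T$, such that*
$$R^*\le\{2/3+o(1)\}\,T\log^2T\quad\text{surely},\qquad \widetilde R=\{1+o(1)\}\,T\log^2T$$
*with probability at least $1-1/T$.*

**Proof.** Put $L=\log T$, and work on the event of Lemma 2(i) with $\delta=1/T$. There $|\xi_t|\le\sigma$, where $\sigma=C\sqrt L$. With $y_0=0$, define
$$D_t(y)=\sum_{s\le t}(y_{s-1}^2-2y_sy_{s-1}),$$
so that $D_t(Y)=\rho_t(1)-\rho_t(0)$.

Take $f=Lp+q$, with $p$ as in Example 2, and put $z=Y-Lp=q+\xi$. The sequence $q$ is chosen in blocks of length eight. With $h=50\sigma$, the next block is
$$h\,(1,-1,0,0,0,0,0,0)\qquad\text{or}\qquad h\,(1,1,1,0,-1,-1,-1,0).$$
The first is used if the current value of $D_t(z)$ is below $L^2/2$, and the second otherwise. Since $|q_t|\le h=o(L)$, we have $R^*\le R(0)=\|f\|_T^2=\{2/3+o(1)\}L^2T$.

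Without noise, the two blocks change $D_t(z)$ by $4h^2$ and $-2h^2$. The noise alters either change by at most $24(2h\sigma+\sigma^2)\le h^2$. Thus $D_t(z)=L^2/2+O(L)$ for $t\ge\sqrt T$. The recursion $p_{s+1}=p_s-p_{s-1}$ gives
$$D_t(Y)=L^2D_t(p)+D_t(z)-2Lp_{t-1}z_t,\qquad D_t(p)=-\mathbf 1\{t\equiv2\bmod3\}.$$
So, for $t\ge\sqrt T$, the parameter 1 strictly beats 0 if $t\equiv2\pmod3$, and 0 strictly beats 1 otherwise.

We check that no interior parameter is selected. All estimates are uniform in $\alpha$ and in $t\ge\sqrt T$. For $0<\alpha\le1/2$ and $x=A_\alpha Y$, (7) gives
$$(1-\alpha)\{\rho_t(\alpha)-\rho_t(0)\}=\alpha\{\|Y\|_t^2-x_{t+1}^2-\alpha\|x\|_t^2\}.$$
Up to a term of order $(1-\alpha)^{s-1}$ at time $s$, the sequence $A_\alpha p$ is a sinusoid with squared gain $(1-\alpha+\alpha^2)^{-1}$. The partial sums of $q$ are bounded by $3h$, so $|A_\alpha q|\le Ch$. By Lemma 2(i) and the inequality $\alpha/(1-\alpha+\alpha^2)\le2/3$,
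$$x_{t+1}^2+\alpha\|x\|_t^2\le\{4/9+o(1)\}L^2t .$$
As $\|Y\|_t^2=\{2/3+o(1)\}L^2t$, it follows that $\rho_t(\alpha)>\rho_t(0)$.

For $1/2\le\alpha<1$, the relation $e_1=e_\alpha-(1-\alpha)Be_\alpha$ gives
$$\rho_t(\alpha)-\rho_t(1)=(1-\alpha)\{2\langle e_\alpha,Be_\alpha\rangle_t-(1-\alpha)\|Be_\alpha\|_t^2\}.$$
Up to an error of norm $o(\sqrt t)$, the sequence $e_\alpha/L$ is a sinusoid of frequency $\pi/3$, with bounded amplitude at least that of $p$. Its lag-one correlation is $1/2$. The expression in braces is therefore at least $\{1/3-o(1)\}L^2t>0$.

Hence, for $t\ge\sqrt T$, the rule predicts $Y_t=\pm L+o(L)$ when $p_{t+1}=0$, and predicts 0 when $|p_{t+1}|=1$. Every such forecast has squared error $\{1+o(1)\}L^2$. The earlier times contribute $O(L^2\sqrt T)$. ∎

A deterministic drift of the same size would have a polylogarithmic remainder by Theorem 2. The loss in Theorem 3 is thus caused by feedback. In particular, the constant in Theorem 1 is at least $3/2$. We do not determine its best value, and we do not claim that the logarithmic remainders are optimal.

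## 4. Applications to volatility estimation

Let the returns be $X_t=\sigma_t\varepsilon_t$, where $\sigma_t\ge0$ is predictable and $\varepsilon_t$ is standard normal and independent of $\mathcal F_{t-1}$. As in [7, 16], smooth the powers $Y_t=|X_t|^\gamma$, here with $0<\gamma\le1$. Model (1) holds with
$$f_t=C_\gamma\sigma_t^\gamma,\qquad \xi_t=\sigma_t^\gamma(|\varepsilon_t|^\gamma-C_\gamma),\qquad C_\gamma=\boldsymbol E|\varepsilon_t|^\gamma .$$

**Corollary 1** *Suppose that $\sigma_t\le\bar\sigma$ for a constant $\bar\sigma$.*

(a) *With probability at least $1-\delta$,*
$$\widetilde R\le C\{R^*+\bar\sigma^{2\gamma}\log T\,\log(T/\delta)\},$$
*where $C$ depends only on $\gamma$.*

(b) *If also $\sigma_t\ge\underline\sigma>0$, and the process $(\sigma_t)$ is independent of $(\varepsilon_t)$, then*
$$\sqrt{\boldsymbol E\widetilde R}\le\sqrt{\boldsymbol ER^*}+C\bar\sigma^\gamma(\log T)^{9/2},$$
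*where $C$ depends only on $\gamma$ and $\bar\sigma/\underline\sigma$.*

**Proof.** For $\gamma\le1$, the variable $|\varepsilon_t|^\gamma$ is sub-Gaussian. Thus (9) holds with $v$ a multiple of $\bar\sigma^\gamma$, and (a) follows from Theorem 1. For (b), apply Theorem 2 conditionally on $(\sigma_t)$ and use Minkowski's inequality. ∎

Part (a) allows any dependence of a bounded volatility on past returns. Part (b) covers stochastic volatility without leverage, bounded away from zero and infinity, with no assumption on its dynamics. Squared Gaussian returns are not sub-Gaussian, so the case $\gamma=2$ is not covered.
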